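\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\nes}{\hat{x}_{NES}}
\newcommand{\lsq}{\hat{x}_{LSQ}}

\title{Double Take: The Sharp Equivalence of NES\\ and Least Squares under Query Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely the natural evolution strategies (NES) gradient estimator follows the least-squares estimator built from the same queries. For $k$ Gaussian queries in dimension $d$, Ilyas, Engstrom and M\k{a}dry bounded the gap between their inner products with a unit gradient by $O(\sqrt{(k/d)\log^3(k/p)})$, with probability $1-p$. We show that the correct order is $(k+\log(1/p))\sqrt{\log(1/p)}/d^{3/2}$. The same upper bound holds for non-Gaussian and adaptive queries, and for Gaussian finite differences of any Lipschitz loss. We then let the queries have an arbitrary prior covariance. For every covariance, and budgets up to a constant fraction of its effective dimension, we determine the worst-case gap up to absolute constants. Finally, we show that entire $T$-step attacks driven by the two estimators are statistically indistinguishable exactly when $Tk(k-1)^2\ll d^2$.
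\end{abstract}

\section{Introduction}
An attacker who sees only the loss of a classifier has to estimate its gradient from queries. A standard tool is NES, which adds up random directions weighted by the observed finite differences \cite{ieal}. Ilyas, Engstrom and M\k{a}dry \cite{iem} explained the success of this method by comparing it with minimum-norm least squares. Their Theorem~1 says that, for $k$ Gaussian queries to a gradient $g\in\mathbb{R}^d$, with probability at least $1-p$,
\begin{equation}\label{eq:iem}
\ip{\lsq}{g}-\ip{\nes}{g}\le O\Big(\sqrt{\tfrac{k}{d}\log^3\tfrac{k}{p}}\Big)\|g\|^2 .
\end{equation}

This bound leaves much open. Both inner products have mean $(k/d)\|g\|^2$, so the error allowed by \eqref{eq:iem} exceeds the quantities being compared. The bound also assumes exact directional derivatives and isotropic Gaussian queries. Actual attacks take finite differences of a non-smooth loss, and they shape their queries with priors.

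The usual refinements do not find the right rate. One can estimate the Gram matrix of the queries more carefully, or approximate each estimator by a deterministic quantity, as in random matrix theory \cite{ky,cm}. Each route loses a polynomial factor (Table~\ref{tab:main}).

\subsection{Our contributions}
We analyze the difference of the two estimators directly, so that their common fluctuations cancel.
\begin{enumerate}
\item We replace \eqref{eq:iem} by a bound that is tight in $k$, $d$ and $p$ simultaneously (Proposition~\ref{prop:iso}). This first step needs only classical Gaussian identities.
\item Our main result is a two-sided equivalence theorem in a setting where those identities are unavailable (Theorem~\ref{thm:main}). It allows any query covariance, non-Gaussian and adaptive queries, nonlinear or noisy answers, and any test direction. We prove a matching lower bound for \emph{each} covariance (Theorem~\ref{thm:lower}).
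\item We extend the equivalence from one gradient estimate to a whole attack, with matching bounds in total variation (Theorem~\ref{thm:tv}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Bounds on the gap for a unit gradient and a small constant $p$. The first four rows concern isotropic queries, for which each inner product has order $k/d$. In the last row the queries have covariance $\Sigma$ with $\tr\Sigma=1$, and $k\|\Sigma\|$ is at most a small constant.}
\label{tab:main}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Method} & \textbf{Gap}\\
\midrule
Theorem 1 of \cite{iem} & $O(\sqrt{k/d}\,\log^{3/2}k)$\\
Optimal operator-norm bound on the Gram matrix & $O((k/d)^{3/2})$\\
Concentration of each estimator separately & $O(\sqrt{k}/d)$\\
\textbf{This work, isotropic} & $\Theta(k/d^{3/2})$\\
\textbf{This work, any prior} & $\Theta\big(k^2\|\Sigma^2-\tr(\Sigma^2)\Sigma\|+k\|\Sigma\|\sqrt{\tr\Sigma^2+k\|\Sigma\|^2}\big)$\\
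\bottomrule
\end{tabular}
\end{table}

\section{Gradient estimation and the equivalence problem}
\subsection{The two estimators}
The attacker picks directions $a_1,\dots,a_k\in\mathbb{R}^d$, which form the rows of a matrix $A$. It receives answers $y=(y_1,\dots,y_k)$, which we call \emph{exact} if $y=Ag$. The estimators are
\[
\nes=A^Ty,\qquad \lsq=A^{+}y .
\]
The pseudoinverse $A^+$ equals $A^T(AA^T)^{-1}$ when the rows are linearly independent. As in \cite{iem}, queries are scaled so that $\E\|a_j\|^2=1$.

\begin{definition}[Equivalence gap]
Let $\Delta(g)=\ip{\lsq-\nes}{g}$. The equivalence gap at level $p\in(0,1)$ is
\[
\mathrm{gap}_p=\sup_{\|g\|=1}\ \inf\{r:\Pr(|\Delta(g)|>r)\le p\}.
\]
\end{definition}

Throughout the paper we write
\[
t=\log(e/p),\qquad n=k+t .
\]

\subsection{Isotropic Gaussian queries}
\emph{How large is the gap in the setting of \eqref{eq:iem}?} Here rotation invariance and the independence of beta and gamma variables \cite{lukacs} give a complete answer. All proofs are in Appendix~\ref{app}.

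\begin{proposition}[The isotropic gap]\label{prop:iso}
Let $d\ge2$ and $1\le k\le d$. Suppose the $a_j$ are i.i.d.\ $\mathcal N(0,I/d)$, the answers are exact, and $\|g\|=1$. With $\ell=\log(3/p)$, we have with probability at least $1-p$ that
\[
\Delta(g)\le\frac{2\,(k+2\sqrt{k\ell}+2\ell)\sqrt{\ell}}{(d-1)\sqrt d}.
\]
For all $p$ below an absolute constant, the $(1-p)$-quantile of $\Delta(g)$ is $\Theta(\min\{1,\,n\sqrt t/d^{3/2}\})$.
\end{proposition}

At fixed confidence, the gap is thus a $d^{-1/2}$ fraction of the signal $k/d$, whatever the number of queries.

\section{Equivalence with priors}
Proposition~\ref{prop:iso} depends on a symmetry that is broken by sign queries, by finite differences and by priors. This raises two questions: \emph{does the rate survive without the symmetry?}, and \emph{which priors pull the estimators apart?}

\subsection{A model of queries and answers}
Fix a positive semidefinite matrix $\Sigma$ with $\tr\Sigma=1$, a vector $g$, and constants $K\ge1$ and $\sigma\ge0$. Let $a_j=\Sigma^{1/2}z_j$, where $(z_j,y_j)$ is adapted to a filtration $(\F_j)$. We assume that, almost surely, the conditional law of $(z_j,y_j)$ given $\F_{j-1}$ has two properties.
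\begin{itemize}
\item[(Q)] $\E z_j=0$, $\E z_jz_j^T=I$, and for all symmetric $M$ and all $\ell\ge0$,
\[
\Pr\Big(|z_j^TMz_j-\tr M|>K\big(\sqrt\ell\,\|M\|_F+\ell\,\|M\|\big)\Big)\le2e^{-\ell}.
\]
\item[(A)] $y_j=\ip{a_j}{g}+h_j$, where $\E[h_ja_j]=0$ and $\|h_j\|_{\psi_2}\le\sigma\|\Sigma\|^{1/2}$.
\end{itemize}
Here $\|M\|$ is the operator norm, and $\|Y\|_{\psi_r}=\inf\{b>0:\E e^{|Y/b|^r}\le2\}$.

\paragraph{Queries.} Condition (Q) is the Hanson--Wright inequality. It holds for vectors with independent standardized sub-Gaussian coordinates, such as random signs \cite{rv}. It also holds for centered isotropic vectors with convex concentration, such as a uniform point of the sphere of radius $\sqrt d$ \cite{adamczak}. The law of a query may depend on all earlier queries and answers, as long as (Q) is respected.

\paragraph{Answers.} Exact answers have $\sigma=0$. In general $h_j$ may depend on $a_j$. For example, let the queries be i.i.d.\ Gaussian, let $L$ be any $\Lambda$-Lipschitz loss, and for any step $\delta>0$ let
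\[
y_j=\frac{L(x+\delta a_j)-L(x-\delta a_j)}{2\delta},\qquad g=\E\,\nabla L(x+\delta a_1),
\]
with the gradient taken along the range of $\Sigma$. Gaussian integration by parts gives $\E[h_ja_j]=0$. Moreover, $h_j$ is an odd, $2\Lambda\|\Sigma\|^{1/2}$-Lipschitz function of $z_j$. By Gaussian concentration, (A) holds with $\|g\|+\sigma=O(\Lambda)$.

\subsection{The sharp equivalence theorem}
The size of the fluctuations is described by
\[
\rho=\|\Sigma\|,\qquad \phi=\|\Sigma\|_F,\qquad \nu=\sqrt{\phi^2+n\rho^2},\qquad \Err=\rho\,\nu\,n\sqrt t .
\]
The number $1/\rho$ is the effective dimension of the prior, and $\rho\le\phi\le\sqrt\rho\le 1$. There is also a systematic effect. For $k\rho\le1/2$, let $\gamma>0$ be the unique solution of $\tr[\gamma\Sigma(I+\gamma\Sigma)^{-1}]=k$, and set
\[
B=\gamma\Sigma(I+\gamma\Sigma)^{-1}-k\Sigma,\qquad \omega=\|\Sigma^2-\phi^2\Sigma\| .
\]

\begin{theorem}[Sharp equivalence of NES and least squares]\label{thm:main}
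There are $c_0,C>0$, depending only on $K$, such that the following holds under {\rm(Q)} and {\rm(A)} whenever $n\rho\le c_0$. For every fixed $u\in\mathbb{R}^d$, with probability at least $1-p$,
\[
\big|\ip{\lsq-\nes-Bg}{u}\big|\le C\,\Err\,(\|g\|+\sigma)\,\|u\| .
\]
Moreover, $k^2\omega/4\le\|B\|\le4k^2\omega$.
\end{theorem}

For $\Sigma=I/d$ we have $B=0$, and the conclusion reads
\[
\big|\ip{\lsq-\nes}{u}\big|\le O\Big(\frac{(k+t)\sqrt t}{d^{3/2}}\Big)(\|g\|+\sigma)\|u\| .
\]
So the Gaussian rate holds throughout the model. The next result shows that there is no prior for which the error $\Err$ can be reduced, even with a different centering.

\begin{theorem}[Optimality for every prior]\label{thm:lower}
There are absolute constants $c_0,p_0,c>0$ with the following property. Suppose the $a_j$ are i.i.d.\ $\mathcal N(0,\Sigma)$, the answers are exact, $p\le p_0$ and $n\rho\le c_0$. If $g$ is a unit top eigenvector of $\Sigma$, then $\Pr(|\Delta(g)-m|\ge c\,\Err)>p$ for every $m\in\mathbb{R}$. Furthermore, with absolute implied constants,
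\[
\mathrm{gap}_p=\Theta\big(k^2\omega+\Err\big).
\]
\end{theorem}

\paragraph{Subspace priors.} We have $\omega=0$ exactly when $\Sigma$ is a multiple of an orthogonal projection. The tiling prior of \cite{iem}, with equal tiles, is of this kind. Its only effect on the rate is to replace $d$ by the dimension of the space of tiled images.

\paragraph{Graded priors.} Every other prior produces a systematic gap. Suppose, for instance, that half the eigenvalues of $\Sigma$ are twice as large as the rest. At fixed confidence the gap is then $\Theta(k^2/d^2+k/d^{3/2})$, and the systematic part takes over at $k\approx\sqrt d$.

\paragraph{An overview of the proof.} We start from the deterministic problem of minimizing $\|x\|^2+\gamma\|\Sigma^{1/2}(x-g)\|^2$. In each of $k$ steps, we remove a $1/k$ share of the penalty and impose one constraint $\ip{a_j}{x}=y_j$. The last minimizer is $\lsq$. The minimizers nearly form a martingale, and its increments nearly equal the centered summands of NES. We subtract these summands before applying any concentration inequality.

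\section{Equivalence along a whole attack}
A small gap at each step does not by itself control an attack, because a non-convex loss can amplify small differences between iterates. We therefore compare the laws of entire runs.

Consider an attack with $T$ rounds against a fixed loss. In each round it selects a point, as a possibly randomized function of the past, and we assume that the gradient there exists and is nonzero. It then receives the direction $\hat x/\|\hat x\|$, computed from $k$ fresh $\mathcal N(0,I/d)$ queries with exact answers. This covers projected gradient attacks with normalized $\ell_2$ steps or $\ell_\infty$ sign steps. The \emph{transcript} is the sequence of points and directions.

\begin{theorem}[Equivalence of attacks]\label{thm:tv}
Let $1\le k\le d-3$. For every loss and every such attack, the total variation distance between the transcripts under NES and under least squares satisfies
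\[
1-\exp\Big(-\frac{Tk(k-1)^2}{32d^2}\Big)\le\mathrm{TV}\le\frac{(k-1)\sqrt{Tk}}{\sqrt8\,(d-k-2)} .
\]
\end{theorem}

For $k\le d/2$, the distance therefore tends to zero if and only if $Tk(k-1)^2/d^2$ does. The upper bound also limits the difference between the success probabilities of the two attacks. Claim~\ref{claim} evaluates it at ImageNet scale.

\section{Related work}
Two lines of work bear on our results. The first compares zeroth-order gradient estimators. Ilyas, Engstrom and M\k{a}dry \cite{iem} formulated the equivalence problem and proved \eqref{eq:iem}. Later, Lin, Song and Xu \cite{lsx} computed mean squared errors and convergence rates for the same two estimators, up to scaling, with isotropic Gaussian queries. They also observed that the estimators are nearly collinear when $k\ll d$. The beta laws behind Proposition~\ref{prop:iso} and Theorem~\ref{thm:tv} are classical.

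The second line studies random projections and minimum-norm regression. Derezi\'nski, Liang, Liao and Mahoney \cite{dllm} used the matrix $\gamma\Sigma(I+\gamma\Sigma)^{-1}$ to approximate $\E[A^+A]$. Derezi\'nski and Rebrova \cite[Theorem 3.8]{dr} proved such an approximation with relative error $O(\sqrt\rho)$ in the semidefinite order, for i.i.d.\ rows and a slightly different $\gamma$. Their theorem is the closest to Theorem~\ref{thm:main} that we know. It controls the mean of the gap, and is finer than ours in directions of very small prior variance. It does not control the fluctuations, which make up the whole gap for isotropic Gaussian queries.

Local laws \cite{ky} and the dimension-free theory of Cheng and Montanari \cite{cm} give approximations that hold with high probability. We borrow from \cite{cm} the idea of exchanging population covariance for samples one at a time, so as to obtain a martingale. Those approximations are deterministic, so they cannot resolve $\ip{\lsq}{g}$ below its own fluctuations, which have order $\sqrt k/d$ in the isotropic case. What we add is the step-by-step cancellation against NES, the optimal bound on the remainder, and the lower bound for each covariance.

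\section{Conclusion}
NES and least squares agree far more closely than \eqref{eq:iem} indicates. Their gap consists of an explicit bias, which vanishes exactly for subspace priors, and a fluctuation whose order we determine. The upper bound needs neither Gaussian queries nor a linear loss.

Our general theorems require $k+\log(1/p)$ to be at most a constant fraction of the effective dimension. The lower bounds concern Gaussian queries and the worst gradient. Larger budgets under general priors, and sharp bounds for each individual gradient, are not treated here.

\appendix
\section{Proofs}\label{app}
The symbols $c$, $C$, $\lesssim$ and $\gtrsim$ involve positive constants that depend only on $K$, and are absolute for Gaussian queries. They do not depend on $c_0\le1/2$, which is chosen small at the end. Within the proofs we treat $t\ge1$ as a free parameter, with $n$, $\nu$ and $\Err$ defined from it.

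\subsection{Proof of Proposition~\ref{prop:iso} (the isotropic gap)}
We begin with two standard lemmas, which also serve for Theorem~\ref{thm:lower}.

\begin{lemma}[Gaussian representation]\label{lem:rep}
Let the $a_j$ be i.i.d.\ $\mathcal N(0,\Sigma)$ with $\operatorname{rank}\Sigma>k$. Let $g$ be a unit top eigenvector and let the answers be exact. Write $a_j=\sqrt\rho\,\xi_jg+b_j$ with $b_j\perp g$, and let $V$ be the squared distance from $b_k$ to the span of $b_1,\dots,b_{k-1}$. If $X\sim\chi^2_k$ is independent of the $b_j$, then
\[
\big(\ip{\lsq}{g},\ip{\nes}{g}\big)\overset{d}{=}\Big(\frac{\rho X}{\rho X+V},\ \rho X\Big).
\]
\end{lemma}
\begin{proof}
The Gram matrix $H$ of the $b_j$ is almost surely invertible and is independent of $\xi\sim\mathcal N(0,I_k)$. We have $Ag=\sqrt\rho\,\xi$ and $AA^T=H+\rho\xi\xi^T$. Hence $\ip{\nes}{g}=\rho\|\xi\|^2$, and the Sherman--Morrison formula gives
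\[
\ip{\lsq}{g}=\frac{\rho\,\xi^TH^{-1}\xi}{1+\rho\,\xi^TH^{-1}\xi}.
\]
The law of $H$ is invariant under orthogonal conjugation. So, given $\xi$, the variable $\xi^TH^{-1}\xi$ is distributed as $\|\xi\|^2(H^{-1})_{kk}=\|\xi\|^2/V$.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:kl}
If $\mathrm{KL}(Y'\|Y)\le\kappa$ and $\Pr(Y'\in E)\ge\epsilon$, then $\Pr(Y\in E)\ge e^{-(\kappa+\log2)/\epsilon}$. Multiplying the variance of a centered Gaussian variable by $1+\alpha$, where $\alpha\ge-1/2$, gives divergence at most $\min\{\alpha^2,|\alpha|\}/2$.
\end{lemma}
\begin{proof}
By data processing, $\kappa\ge\Pr(Y'\in E)\log(1/\Pr(Y\in E))-\log2$. The Gaussian divergence equals $(\alpha-\log(1+\alpha))/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
For $k<d$, Lemma~\ref{lem:rep} applies with $Y=dV\sim\chi^2_{d-k}$. It gives
\[
\Delta(g)\overset{d}{=}J\,(1-N/d),\qquad J=\frac{X}{X+Y},\quad N=X+Y .
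\]
Here $J\sim\mathrm{Beta}(k/2,(d-k)/2)$ and $N\sim\chi^2_d$ are independent. For $k=d$ we have $\lsq=g$, and the same formula holds with $Y=0$.

By \cite[Lemma 1]{lm}, each of the events $X\ge k+2\sqrt{k\ell}+2\ell$ and $N\le d-2\sqrt{d\ell}$ has probability at most $e^{-\ell}$. The median of $N$ lies in $[d-1,d]$ \cite{cr}. Since $X=JN$, independence gives $\Pr(J>r)\le2\Pr(X>r(d-1))$ for $r>0$. A union bound proves the explicit inequality, with failure probability $3e^{-\ell}=p$. Also, $\Delta(g)\le1$ always.

For the lower bound, let $1\le t\le d$. Replacing $X$ by $(1+t/k)X$ costs divergence at most $t/2$. With probability at least $c$ we have $X\ge k/2$ and $Y\le2d$, and then the modified $J$ is at least $n/(6d)$. By Lemma~\ref{lem:kl}, $\Pr(J\ge n/(6d))\ge e^{-Ct}$.

Replacing $N$ by $(1-\frac12\sqrt{t/d})N$ costs at most $t/8$, and $\Pr(N\le d)\ge1/2$. So $\Pr(1-N/d\ge\frac12\sqrt{t/d})\ge e^{-Ct}$. By independence, for some absolute $C_*\ge1$,
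\[
\Pr\big(\Delta(g)\ge n\sqrt t/(12d^{3/2})\big)\ge e^{-C_*t}.
\]
Apply this with $t=\min\{d,\log(e/p)/(2C_*)\}$. For small $p$, this value is at least $1$ and the probability is at least $\sqrt{p/e}>p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (sharp equivalence)}
By scaling, assume $\|u\|=\|g\|+\sigma=1$. Write $\E_{j-1}$ for expectation given $\F_{j-1}$. Applying (Q) to matrices of rank one, and then using (A), we get for every $\F_{j-1}$-measurable $v$ the conditional bounds
\begin{equation}\label{eq:psi}
\|\ip{a_j}{v}\|_{\psi_2}\lesssim\|\Sigma^{1/2}v\|\le\sqrt\rho\,\|v\|,\qquad\|y_j\|_{\psi_2}\lesssim\sqrt\rho .
\end{equation}
We use the inequality $\|YZ\|_{\psi_1}\le\|Y\|_{\psi_2}\|Z\|_{\psi_2}$ and the following known facts.
\begin{itemize}
\item[(F1)] (Azuma) A martingale started at zero whose increments have conditional $\psi_2$-norms at most $\beta_j$ leaves $[-r,r]$ with probability at most $2\exp(-cr^2/\sum\beta_j^2)$.
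\item[(F2)] (Bernstein) A sum of $k$ martingale differences with conditional $\psi_1$-norms at most $\beta$ has absolute value at most $C\beta(\sqrt{kt}+t)$, with probability at least $1-2e^{-t}$.
\item[(F3)] \cite{hkz} If $\E e^{\ip{v}{Z}}\le e^{\beta^2\|v\|^2/2}$ for all $v$, then for each matrix $M$ we have $\|MZ\|^2\le\beta^2(2\|M\|_F^2+3\ell\|M\|^2)$ with probability at least $1-e^{-\ell}$.
\item[(F4)] \cite[Chapter 4]{ver} The unit sphere of $\mathbb{R}^k$ has a $1/4$-net of size at most $9^k$. Taking maxima over this net, $\|M\|\le2\max\|M\alpha\|$, and $\|M\|\le2\max|\alpha^TM\alpha|$ if $M$ is symmetric.
\end{itemize}

\begin{lemma}[Adapted sums]\label{lem:sum}
Let $W_j\ge0$ be adapted, with $\Pr(W_j>\ell\mid\F_{j-1})\le e^{2-\ell}$ for all $\ell\ge0$. For each $r\in\{1,3/2\}$, with probability at least $1-e^{-t}$, we have $\sum_{j\le k}W_j^r\le C(k+t^r)$.
\end{lemma}
\begin{proof}
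Let $G_j\sim\mathcal N(0,I_2)$ be independent. Then $\|G_j\|^2/2$ is a standard exponential variable. Replacing terms one at a time, starting from the last, shows that $\sum W_j^r$ is stochastically dominated by $\sum(2+\|G_j\|^2/2)^r$. The function $(\sum\|G_j\|^{2r})^{1/(2r)}$ is $1$-Lipschitz and has mean at most $Ck^{1/(2r)}$. By Gaussian concentration, it exceeds its mean by $\sqrt{2t}$ with probability at most $e^{-t}$.
\end{proof}

Let $A_j$ and $y_{\le j}$ consist of the first $j$ queries and answers. For a large constant $C_1$, let $\G_j\in\F_j$ be the event that
\[
A_jA_j^T\succeq\tfrac12I,\qquad\|A_j\Sigma^{1/2}\|\le C_1\nu,\qquad\|A_ju\|^2+\|y_{\le j}\|^2\le C_1n\rho .
\]
These events decrease with $j$, and $\G_0$ is the sure event.

\begin{lemma}[Conditioning of the queries]\label{lem:good}
If $n\rho\le c_0$, then $\Pr(\G_k)\ge1-3e^{-t}$.
\end{lemma}
\begin{proof}
We show that each condition fails with probability at most $e^{-t}$. For the third, use \eqref{eq:psi} and Lemma~\ref{lem:sum} with $r=1$.

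Fix $\alpha$ in the net of (F4). By successive conditioning, $Z=\sum\alpha_jz_j$ satisfies the hypothesis of (F3) with $\beta\lesssim1$. Since $\Sigma^{1/2}A^T\alpha=\Sigma Z$, the second condition follows from (F3) with $\ell=t+3k$ and a union bound over the net.

For the first condition, put $v_j=\sum_{i\le j}\alpha_ia_i$, so that
\[
\|v_j\|^2=\sum_{i\le j}\alpha_i^2\|a_i\|^2+2\sum_{i\le j}\alpha_i\ip{a_i}{v_{i-1}}.
\]
By (Q) and $\phi^2\le\rho$, all the $\|a_i\|^2$ lie within $1/8$ of $1$, except with probability $2ke^{-c/\rho}$. By (F1), the martingale $2\sum_{i\le j}\alpha_i\ip{a_i}{v_{i-1}}\mathbf 1\{\|v_{i-1}\|^2\le2\}$ stays in $[-1/8,1/8]$, except with probability $2e^{-c/\rho}$. When both hold, induction on $j$ gives $\|v_j\|^2\le5/4$. Every indicator then equals $1$, and $|\|v_k\|^2-1|\le1/4$. By (F4), $\|AA^T-I\|\le1/2$ except with probability $2(k+9^k)e^{-c/\rho}$. This is at most $e^{-t}$ for small $c_0$.
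\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\gamma/k$. Then $1/\eta=\tr[\Sigma(I+\gamma\Sigma)^{-1}]$, so $1\le\eta\le1+\gamma\rho=1+\eta k\rho$. Hence $\eta\le2$ and $\eta-1\le\gamma\rho\le2k\rho\le1$.

\paragraph{Step 1: the interpolation.}
Let $Q_j$ be the orthogonal projection onto $\ker A_j$, with $Q_0=I$. On $\G_j$, for $\theta\ge0$, define
\begin{align*}
R_j(\theta)&=Q_j(I+\theta Q_j\Sigma Q_j)^{-1}Q_j,\\
x_j(\theta)&=\arg\min\big\{\|x\|^2+\theta\|\Sigma^{1/2}(x-g)\|^2:\ A_jx=y_{\le j}\big\}.
\end{align*}
Note that $Q_j/(1+\theta\rho)\preceq R_j(\theta)\preceq Q_j$. The resolvent identity on $\ker A_j$ and the optimality condition $Q_j[x+\theta\Sigma(x-g)]=0$ give
\begin{align}
R_j(\theta')-R_j(\theta)&=(\theta-\theta')R_j(\theta)\Sigma R_j(\theta'),\label{eq:resR}\\
x_j(\theta)-x_j(\theta')&=(\theta-\theta')R_j(\theta)\Sigma\,(g-x_j(\theta')).\label{eq:resx}
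\end{align}
Put $\gamma_j=(k-j)\eta$ and
\[
R_j=R_j(\gamma_j),\quad x_j=x_j(\gamma_j),\quad S_j=R_{j-1}(\gamma_j),\quad w_j=x_{j-1}(\gamma_j).
\]
Then $x_0=\gamma\Sigma(I+\gamma\Sigma)^{-1}g$ and $x_k=\lsq$, while $S_j$ and $w_j$ are $\F_{j-1}$-measurable. By \eqref{eq:resR} and \eqref{eq:resx}, lowering the penalty gives
\begin{equation}\label{eq:lower}
S_j-R_{j-1}=\eta R_{j-1}\Sigma S_j,\qquad w_j-x_{j-1}=-\eta R_{j-1}\Sigma(g-w_j).
\end{equation}
In particular $\|S_j-R_{j-1}\|\le2\rho$.

Now let $e_j=y_j-\ip{a_j}{w_j}$ and $s_j=a_j^TS_ja_j$. On $\G_j$ we have $\|Q_{j-1}a_j\|^2\ge\lambda_{\min}(A_jA_j^T)\ge1/2$, so $s_j\ge1/4$. Adding the $j$th constraint gives
\begin{equation}\label{eq:add}
R_j=S_j-\frac{S_ja_ja_j^TS_j}{s_j},\qquad x_j=w_j+\frac{e_j}{s_j}S_ja_j .
\end{equation}
The first formula is the rank-one update for restricting a positive definite form to a hyperplane. The second holds because $x_j-w_j$ minimizes $v^T(I+\gamma_j\Sigma)v$ over $v\in\ker A_{j-1}$ with $\ip{a_j}{v}=e_j$.

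Define
\begin{equation}\label{eq:U}
U_j=\eta\ip{u}{S_ja_j}e_j-\ip{u}{a_j}y_j=\ip{\eta S_ju-u}{a_j}\,e_j-\ip{u}{a_j}\ip{w_j}{a_j}.
\end{equation}
By (A), $\E_{j-1}U_j=\eta u^TS_j\Sigma(g-w_j)-u^T\Sigma g$. We also have
\[
\lsq-\nes-Bg=\sum_{j\le k}\big(x_j-x_{j-1}-a_jy_j+\Sigma g\big).
\]
Substituting \eqref{eq:lower} and \eqref{eq:add} yields, on $\G_k$, the exact identity
\begin{equation}\label{eq:key}
\begin{aligned}
\ip{\lsq-\nes-Bg}{u}={}&\sum_j(U_j-\E_{j-1}U_j)+\eta\sum_ju^T(S_j-R_{j-1})\Sigma(g-w_j)\\
&+\sum_j\ip{u}{S_ja_j}\,e_j\Big(\frac1{s_j}-\eta\Big).
\end{aligned}
\end{equation}
We show that each of the three sums is $O(\Err)$.

\paragraph{Step 2: the first two sums.}
Work on $\G_{j-1}$. Both $(I-Q_{j-1})u$ and $x_{j-1}(0)$ have the form $v=A_{j-1}^T(A_{j-1}A_{j-1}^T)^{-1}b$ with $\|b\|^2\le C_1n\rho$. Both therefore satisfy
\[
\|v\|\lesssim\sqrt{n\rho},\qquad\|\Sigma^{1/2}v\|\lesssim\nu\sqrt{n\rho}.
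\]
Next, $\|\eta S_j-Q_{j-1}\|\le4k\rho$, and \eqref{eq:resx} gives $\|w_j-x_{j-1}(0)\|\lesssim k\rho$. Since $k\rho^{3/2}\le\nu\sqrt{n\rho}$, we conclude that
\[
\|w_j\|\lesssim1,\qquad\|\Sigma^{1/2}w_j\|+\|\Sigma^{1/2}(\eta S_ju-u)\|\lesssim\nu\sqrt{n\rho}.
\]
By \eqref{eq:psi} and the second expression in \eqref{eq:U}, conditionally on $\F_{j-1}$,
\[
\|e_j\|_{\psi_2}\lesssim\sqrt\rho,\qquad\|U_j\|_{\psi_1}\lesssim\rho\nu\sqrt n .
\]
Apply (F2) to the differences $\mathbf 1_{\G_{j-1}}(U_j-\E_{j-1}U_j)$. On $\G_k$, outside an event of probability $2e^{-t}$, the first sum in \eqref{eq:key} is $O(\rho\nu\sqrt n(\sqrt{kt}+t))=O(\Err)$. Each term of the second sum is $O(\rho^2)$, and $k\rho^2\le\Err$.

\paragraph{Step 3: the denominators.}
Put $q_j=a_j^TS_j\Sigma S_ja_j$. The conditional means of $s_j$ and $q_j$ are $\bar s_j=\tr(\Sigma S_j)$ and $\bar q_j=\tr(\Sigma S_j\Sigma S_j)\le\phi^2$. On $\G_{j-1}$, let $W_j$ be the least $W\ge1$ for which
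\[
|s_j-\bar s_j|\le K(\sqrt W\phi+W\rho),\quad
|q_j-\bar q_j|\le K\rho(\sqrt W\phi+W\rho),\quad
|\ip{u}{S_ja_j}e_j|\le C_2\rho W .
\]
Off $\G_{j-1}$, set $W_j=1$. As quadratic forms in $z_j$, the variables $s_j$ and $q_j$ have positive semidefinite matrices bounded above by $\Sigma$ and $\rho\Sigma$. The third quantity has conditional $\psi_1$-norm $O(\rho)$. So for a large constant $C_2$ we have $\Pr(W_j>\ell\mid\F_{j-1})\le6e^{-\ell}\le e^{2-\ell}$. By Lemma~\ref{lem:sum}, except with probability $2e^{-t}$,
\begin{equation}\label{eq:W}
\sum_jW_j\lesssim n,\qquad\sum_jW_j^{3/2}\lesssim n\sqrt t .
\end{equation}
Assume from now on that $\G_k$ and \eqref{eq:W} hold. Let $\tau_j=\tr(\Sigma R_j)$, so that $\tau_0=1/\eta$, and let $D=\max_{j\le k}|\tau_j-\tau_0|$. By \eqref{eq:lower}, $|\bar s_j-\tau_{j-1}|\le2\phi^2$. Therefore
\begin{equation}\label{eq:den}
\Big|\frac1{s_j}-\eta\Big|\le8|s_j-\tau_0|\lesssim\sqrt{W_j}\,\phi+W_j\rho+D .
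\end{equation}
To bound $D$, we use \eqref{eq:lower} and \eqref{eq:add} to write
\[
\tau_j-\tau_{j-1}=\eta\tr\big(\Sigma(R_{j-1}-S_j)\Sigma S_j\big)+\bar q_j\Big(\eta-\frac1{s_j}\Big)+\frac{\bar q_j-q_j}{s_j}.
\]
The three terms are $O(\rho\phi^2)$, $O(\phi^2(\phi W_j+D))$ and $O(\rho\phi W_j)$. Summing, and using $\phi^2\le\rho$, gives $D\le Cn\rho(\phi+D)$. For small $c_0$ this forces $D\le\phi$.

By \eqref{eq:W} we have $W_j\lesssim n$, so $W_j\rho\lesssim\sqrt{W_j}\sqrt n\,\rho$. The right side of \eqref{eq:den} is thus $O(\nu\sqrt{W_j})$. The third sum in \eqref{eq:key} is then at most $C\rho\nu\sum W_j^{3/2}\lesssim\Err$ in absolute value.

The total failure probability is at most $7e^{-t}$. Running the argument with $t+2$ in place of $t=\log(e/p)$ brings it below $p$ and changes only the constants.

\paragraph{Step 4: the size of the bias.}
Let $\lambda_i$ be the eigenvalues of $\Sigma$, and let $\beta=1/k-1/\gamma$. The eigenvalues of $B$ are
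\[
\frac{k\gamma\,\lambda_i(\beta-\lambda_i)}{1+\gamma\lambda_i}.
\]
Set $\Omega(b)=\max_i\lambda_i|\lambda_i-b|$. Then $\|B\|$ is within a factor $2$ of $k^2\Omega(\beta)$, and $\omega=\Omega(\phi^2)$.

The weights $\pi_i=\eta\lambda_i/(1+\gamma\lambda_i)$ sum to one and lie in $[\lambda_i/2,2\lambda_i]$. Since $\tr B=0$, we have $\beta=\sum\pi_i\lambda_i$. Hence the nonnegative numbers
\[
\rho-\beta=\sum_i\pi_i(\rho-\lambda_i),\qquad\rho-\phi^2=\sum_i\lambda_i(\rho-\lambda_i)
\]
are within a factor $2$ of each other, and $|\beta-\phi^2|$ is at most the smaller of them. As $\Omega(b)\ge\rho(\rho-b)$, we obtain
\[
|\Omega(\beta)-\Omega(\phi^2)|\le\rho\,|\beta-\phi^2|\le\min\{\Omega(\beta),\Omega(\phi^2)\}.
\]
So $\Omega(\beta)$ is within a factor $2$ of $\omega$, which finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (optimality for every prior)}
\begin{proof}
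We have $\operatorname{rank}\Sigma\ge1/\rho>k$. By Lemma~\ref{lem:rep}, $\Delta(g)$ has the law of $f(\rho X,V)$, where $f(x,v)=x/(x+v)-x$. We will construct coupled variables $\Delta_1,\Delta_2$ such that
\begin{equation}\label{eq:goal}
\mathrm{KL}(\Delta_i\|\Delta(g))\lesssim t\quad(i=1,2),\qquad\Pr(\Delta_1-\Delta_2\ge2c\,\Err)\ge c .
\end{equation}

\paragraph{An event of constant probability.}
Let $\Sigma'=\Sigma-\rho gg^T$, and let $P$ project onto the span of $b_1,\dots,b_{k-1}$. Given these vectors, $V=\sum\mu_i\zeta_i^2$ with independent standard Gaussians $\zeta_i$. Here the $\mu_i$ are the eigenvalues of the compression of $\Sigma$ to $\{g,b_1,\dots,b_{k-1}\}^\perp$. Cauchy interlacing and taking traces give
\[
\phi^2-k\rho^2\le\|\mu\|^2\le\phi^2,\qquad\sum\mu_i=1-\rho-\tr(P\Sigma').
\]
Put $Y=\sum\mu_i^2\zeta_i^2/\|\mu\|^2$, and consider the event
\begin{equation}\label{eq:event}
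\tr(P\Sigma')\le Ck\nu^2,\qquad\Big|V-\sum\mu_i\Big|\le10\phi,\qquad\tfrac12\le Y\le10,\qquad\tfrac k2\le X\le2k .
\end{equation}
Lemma~\ref{lem:good}, applied to $\Sigma'/(1-\rho)$ with parameter $2$ in place of $t$, gives $\|\Sigma'^{1/2}P\|\lesssim\nu$ with probability at least $1/2$. This implies the first condition, because $P$ has rank less than $k$.

Given $b_1,\dots,b_{k-1}$, we have $\operatorname{Var}V\le2\phi^2$, $\E Y=1$ and $\E Y^2\le3$. By the Paley--Zygmund and Chebyshev inequalities, the middle two conditions hold together with probability at least $1/12-2/100-3/100>0$. The last condition is independent of the others, and its probability is bounded below uniformly in $k$. So \eqref{eq:event} has probability at least $c$.

Set $\theta=32\sqrt{nt}/k$ and $X_i=(1+i\theta)\rho X$ for $i=1,2$. By Lemma~\ref{lem:kl}, treating $t\le k$ and $t>k$ separately,
\[
\mathrm{KL}(X_i\|\rho X)\lesssim k\min\{\theta^2,\theta\}\lesssim t .
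\]
On \eqref{eq:event}, for small $c_0$,
\[
X_1\ge\rho k/2+16\rho\sqrt{nt}\ge\rho n/2,\qquad X_2-X_1\ge16\rho\sqrt{nt},\qquad X_2\le130\rho n\le1 .
\]
Let $\Delta_1=f(X_1,V)$. The choice of $\Delta_2$ depends on which term of $\nu$ dominates.

\paragraph{Case 1: $\phi^2\ge2n\rho^2$.}
Here $\|\mu\|^2\ge\phi^2/2\ge\nu^2/3$. Given $b_1,\dots,b_{k-1}$, multiply each $\zeta_i^2$ by $1+\sqrt t\,\mu_i/\|\mu\|$. This costs divergence at most $t/2$ and turns $V$ into $V'=V+\sqrt t\,\|\mu\|Y$. Let $\Delta_2=f(X_1,V')$. On \eqref{eq:event} we have $V\le V'\lesssim1$, since $t\phi^2\le n\rho\le1$. Thus
\[
\Delta_1-\Delta_2=\frac{X_1(V'-V)}{(X_1+V)(X_1+V')}\gtrsim\rho n\sqrt t\,\nu=\Err .
\]

\paragraph{Case 2: $\phi^2<2n\rho^2$.}
Here $\nu^2\le3n\rho^2$. Let $\Delta_2=f(X_2,V)$. On \eqref{eq:event}, for small $c_0$,
\[
1-V\le\rho+3Ckn\rho^2+15\rho\sqrt n\le\rho k/2+16\rho\sqrt n\le X_1 .
\]
For $x\in[X_1,X_2]$ it follows that
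\[
\partial_xf(x,V)=\frac{V}{(x+V)^2}-1\le\frac1{V+2x}-1\le-\frac{x}{1+x}\le-\frac{X_1}2 .
\]
Hence $\Delta_1-\Delta_2\ge X_1(X_2-X_1)/2\gtrsim\rho^2n^{3/2}\sqrt t\gtrsim\Err$.

\paragraph{Finishing the proof.}
In both cases, the chain rule and data processing give the divergence bounds in \eqref{eq:goal}. For any $m$, \eqref{eq:goal} shows that one of the events $|\Delta_i-m|\ge c\,\Err$ has probability at least $c/2$. Lemma~\ref{lem:kl} then gives
\[
\Pr(|\Delta(g)-m|\ge c\,\Err)\ge e^{-C_*t}
\]
for an absolute $C_*\ge1$. Use this with $t=\log(e/p)/(2C_*)$, which is at least $1$ for small $p_0$. The probability exceeds $p$, and $\Err$ shrinks by a factor of at most $(2C_*)^2$. This proves the first assertion, and $m=0$ gives $\mathrm{gap}_p\gtrsim\Err$.

Theorem~\ref{thm:main} with $u=g$ gives $\mathrm{gap}_p\le\|B\|+C\Err$. Applied to an eigenvector of $B$ whose eigenvalue has the largest modulus, it also gives $\mathrm{gap}_p\ge\|B\|-C\Err$, since $1-p>p$. Together these three bounds yield $\mathrm{gap}_p=\Theta(\|B\|+\Err)=\Theta(k^2\omega+\Err)$.
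\end{proof}

\subsection{Proof of Theorem~\ref{thm:tv} (equivalence of attacks)}
\begin{proof}
Fix a round and rescale its gradient $g$ to unit length. Each estimated direction has a positive inner product with $g$, and its law is invariant under orthogonal maps fixing $g$. Given the squared cosine with $g$, the two directions therefore have the same conditional law.

For least squares, the squared cosine is $\ip{\lsq}{g}$. By Lemma~\ref{lem:rep} its law is $\mathrm{Beta}(k/2,\beta_0)$, where $\beta_0=(d-k)/2$. For NES, choose a basis starting with $g$ and write $\sqrt dA=[\xi,G]$. Then $d\,\nes=(\|\xi\|^2,G^T\xi)$, and $\|G^T\xi\|^2/\|\xi\|^2\sim\chi^2_{d-1}$ is independent of $\xi$. So the squared cosine has law $\mathrm{Beta}(k/2,\beta_1)$, where $\beta_1=(d-1)/2$.

The laws $\mathrm{Beta}(k/2,\beta)$ form an exponential family in $\beta$. Its log-partition function $\Psi$ satisfies
\[
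\Psi''(\beta)=\sum_{i\ge0}\big[(\beta+i)^{-2}-(\beta+i+k/2)^{-2}\big].
\]
The summand is decreasing in $i$, so comparison with integrals gives, for $\beta\in[\beta_0,\beta_1]$,
\[
\frac{k}{d^2}\le\frac{k/2}{\beta(\beta+k/2)}\le\Psi''(\beta)\le\frac{k/2}{(\beta-1)^2}\le\frac{2k}{(d-k-2)^2}.
\]
The divergence in one round is thus at most
\[
\tfrac12(\beta_1-\beta_0)^2\max\Psi''\le\frac{k(k-1)^2}{4(d-k-2)^2},
\]
whatever the past. The chain rule and Pinsker's inequality give the upper bound.

For the lower bound, note that the $T$ squared cosines are functions of the transcript and are i.i.d.\ under either estimator. The Hellinger affinity of the two beta laws is
\[
\exp\Big(\Psi\big(\tfrac{\beta_0+\beta_1}2\big)-\tfrac{\Psi(\beta_0)+\Psi(\beta_1)}2\Big)\le\exp\Big(-\frac{(\beta_1-\beta_0)^2}{8}\min\Psi''\Big)\le\exp\Big(-\frac{k(k-1)^2}{32d^2}\Big).
\]
Affinity is multiplicative over products, and total variation is at least one minus the affinity.
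\end{proof}

Substituting into Proposition~\ref{prop:iso} and Theorem~\ref{thm:tv} gives the following values.

\begin{claim}\label{claim}
Let $d=300000$, with isotropic Gaussian queries and exact answers. With probability at least $0.99$, we have $\Delta(g)\le4.7\cdot10^{-6}\|g\|^2$ when $k=100$, and $\Delta(g)\le1.1\cdot10^{-6}\|g\|^2$ when $k=10$. (The constants reported in \cite{iem} for these sizes are $5/4$ and $1/2$.) With $Tk=10000$ directional queries in total, the success probabilities of the NES and least-squares attacks differ by at most $0.012$ when $k=100$, and by at most $0.0011$ when $k=10$.
\end{claim}

\end{document}
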